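\documentclass[10pt, letterpaper, oneside, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, dsfont, enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\newcommand{\Let}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\Mis}{\mathds M}
\newcommand{\Unf}{\mathds U}
\newcommand{\opt}{^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Binary Variables versus Dimension in Robust Fair Classification]{Binary Variables versus Dimension\\ in Wasserstein Robust Fair Classification}
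\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large an optimization model must be to certify equal opportunity over a type-$\infty$ Wasserstein ambiguity set. We allow any parametrization of the classifier and any convex sample-average upper bound on the gap between true positive rates. The model must match, up to a small constant error, every linear classifier evaluated at twice the radius. For the $\infty$-norm ground metric, radius $\rho$ and $d\ge\rho^{-3}$ features, we prove that a model with $d^k$ continuous variables needs $\Theta(\log d/(k\rho^2))$ binary variables, for all $k$ between a constant and order $1/\rho$. For larger $k$ it needs none. The same holds for the Euclidean metric up to logarithmic factors. The lower bound is unconditional and is caused by the fairness constraint alone. There are data with identically distributed groups, on which the support vector machine is nearly perfect, where a certificate below this size rejects every classifier that is noticeably better than a coin flip. The upper bound is attained by an explicit mixed binary semidefinite program that returns a randomized classifier. For deterministic classifiers, we show that no number of continuous variables helps.
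\end{abstract}

\maketitle

\section{Introduction}

A lender or an employer who relies on a trained classifier may have to show that it treats qualified applicants from different groups alike. The Equal Opportunity (EO) criterion~\cite{hardt} expresses this as the equality of true positive rates. Imposing it during training is difficult, because a true positive rate is not a convex function of the classifier's parameters.

Training methods respond in three main ways. The first replaces the constraint by a linear or convex surrogate~\cite{bendekgey, donini, song, wu, zafar}. The resulting programs are easy to solve, but the common surrogates can accept unfair classifiers and reject fair ones~\cite{lohaus, wu, yao}. The second keeps the exact constraint and attaches binary variables to the training samples~\cite{nemecek, ye}. The third relies on an oracle for a non-convex problem, or on local search~\cite{agarwal, khatti}.

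Wang, Nguyen and Hanasusanto~\cite{wnh} develop the first two approaches side by side for a distributionally robust problem. They minimize the worst-case misclassification probability of a linear classifier over a type-$\infty$ Wasserstein ball, subject to a bound on its worst-case unfairness. Their $\eps$-DRFC model certifies any prescribed level of unfairness, but its number of binary variables grows with the sample size. Their hinge model, HDRFC, is convex and also bounds the unfairness from above. However, this bound is never smaller than one~\cite[Proposition~4.1]{wnh}, so it certifies nothing. One may hope that a better surrogate would combine the advantages of both models, perhaps after lifting to more variables or adding a few binary ones. We ask whether this is possible, and at what size.

Earlier lower bounds do not answer this question. Woodworth et al.~\cite{woodworth} show that competing with fair linear predictors is hard under an average-case complexity assumption, by embedding an agnostic learning problem. The unconditional limits on convex methods in~\cite{dls, fgv, ks} also concern instances that are difficult to classify, and those in~\cite{dls, ks} assume a predictor that is linear in its parameters. Arbitrary convex surrogates are studied in~\cite{cmw, ra}. The closest of these results, by Chornomaz, Moran and Waknine~\cite{cmw}, bounds the number of variables from below by the VC dimension, its dual, or the sign-rank. All three are $O(d)$ for linear classifiers in $\R^d$. Lower bounds on the number of integer variables are known for describing a fixed set~\cite{cwz, lvz}, whereas a training model is free to choose its own family of classifiers.

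On the algorithmic side, two strategies are known for learning with margin $\rho$ and no fairness constraint. One enumerates linear classifiers with short descriptions, at a cost exponential in $1/\rho^2$~\cite{dkm}. The other fits a polynomial of degree about $1/\rho$~\cite{sss}, which need not be robust. The two are compared in~\cite{sst}, and robust polynomial methods under distributional assumptions are given in~\cite{lv}. Our construction interpolates between the two strategies.

\medskip
\noindent\textbf{Contributions.} Our results are the following.
\begin{itemize}[leftmargin=5mm]
\item \textbf{A lower bound for convex fairness certificates:} We show that a convex sample-average certificate forces the classifiers it accepts to lie near a linear space, however they are parametrized. We deduce that a certificate with too few variables rejects all useful classifiers on some data that are easy to classify. Without binary variables, the dimension must be exponential in $\min\{d,1/\rho\}$.
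\item \textbf{A model of matching size:} We construct a mixed binary conic model whose number of binary variables does not depend on the sample size. For the $\infty$-norm, which is used in the experiments of~\cite{wnh}, this number is optimal up to a constant factor along the trade-off curve.
\item \textbf{The role of randomization:} If the model must return deterministic classifiers, then for the $\infty$-norm it needs $\Theta(\log d/\rho^2)$ binary variables, whatever its continuous dimension.
\end{itemize}

Section~\ref{sec:models} defines the class of models and states the main theorem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the matching model. Section~\ref{sec:det} treats deterministic classifiers. The appendices contain the deferred calculations and a finite-sample guarantee.

\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, and $\II(\cdot)$ for the indicator function. The projection of $t$ onto the interval $[a,b]$ is $[t]_a^b$. Throughout, $d\ge2$ and $\|\cdot\|$ is the $p$-norm on $\R^d$ with $p\in[2,\infty]$. Its dual norm $\|\cdot\|_*$ has exponent $p^*$.

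\section{Conservative Fairness-aware Models}\label{sec:models}

Let $X$ be a feature vector in the unit ball $\mc X=\{x:\|x\|\le1\}$, let $A\in\{0,1\}$ be the sensitive attribute, and let $Y\in\{-1,1\}$ be the label. A \emph{nominal distribution} $\PP$ is a finitely supported distribution of $(X,A,Y)$ under which all four values of $(A,Y)$ occur. We denote by $\PP_{ay}$ the distribution of $X$ given $(A,Y)=(a,y)$. A \emph{classifier} is a measurable function $f:\R^d\to[0,1]$ that gives the probability of predicting $1$. It is \emph{deterministic} if its values lie in $\{0,1\}$, and \emph{linear} if it has the form $h(x)=\II(w^\top x+b\ge0)$.

As in~\cite[Section~3]{wnh}, the ambiguity set is the type-$\infty$ Wasserstein ball of radius $\rho$ around $\PP$, with infinite cost for changing $A$ or $Y$. The adversary may thus move each feature vector by at most $\rho$. We assume $0<\rho\le1/4$. Let $f^\rho(x)$ and $f_\rho(x)$ be the supremum and the infimum of $f(x+v)$ over $\|v\|\le\rho$. The worst-case misclassification probability and the two worst-case gaps between true positive rates are then
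\begin{equation}\label{eq:wc}
\Mis_\rho(f,\PP)=\EE_\PP\big[(1-f_\rho(X))\II(Y=1)+f^\rho(X)\II(Y=-1)\big],\qquad
\Unf^a_\rho(f,\PP)=\EE_{\PP_{a1}}[f^\rho]-\EE_{\PP_{a'1}}[f_\rho],
\end{equation}
where $a'=1-a$. The worst-case unfairness is $\Unf_\rho\Let\max\{\Unf^0_\rho,\Unf^1_\rho\}$. The subscript $0$ refers to the nominal values.

We study training problems of the form
\begin{equation}\label{eq:model}
\begin{array}{cl}
\min & J(z,\theta,\PP)\\
\mathrm{s.t.} & z\in\{0,1\}^m,~\theta\in\Theta_z,\\
& G^a(z,\theta,\PP)\le\eta\qquad\forall a\in\{0,1\}.
\end{array}
\end{equation}

\begin{definition}[Model]\label{def:model}
An \emph{$(m,D)$-model} consists of convex sets $\Theta_z\subseteq\R^D$ for $z\in\{0,1\}^m$, a classifier $f_{z,\theta}$ for each $z$ and $\theta\in\Theta_z$, and functions $J$, $G^0$, $G^1$. Each of these three functions has the form
\begin{equation}\label{eq:avg}
(z,\theta,\PP)\mapsto\sum_{a,y}\EE_{\PP_{ay}}[g_{ay}(z,\theta,X)],
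\end{equation}
where $g_{ay}(z,\cdot,x):\Theta_z\to\R\cup\{+\infty\}$ is convex. The $g_{ay}$ may depend on the marginal distribution of $(A,Y)$. The model is \emph{conservative} if, for all $z$, $\theta$, $\PP$ and $a$,
\[
J(z,\theta,\PP)\ge\Mis_\rho(f_{z,\theta},\PP)\qquad\text{and}\qquad G^a(z,\theta,\PP)\ge\Unf^a_\rho(f_{z,\theta},\PP).
\]
\end{definition}

The map $(z,\theta)\mapsto f_{z,\theta}$ is arbitrary, and nothing has to be continuous or efficiently computable. Continuous auxiliary variables that belong to a single sample can be minimized out, so they are not counted in $D$. For example, HDRFC is a conservative $(0,d+1)$-model. Dual multipliers shared by all samples, as in~\cite[Section~5]{wnh}, are part of $\theta$. On a finite feature space, $\eps$-DRFC also fits the definition once its binary variables are indexed by feature vectors.

A model can be conservative by accepting only constant classifiers. The next property excludes this.

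\begin{definition}[Tightness]\label{def:tight}
A model is \emph{$\eps$-tight} if for every nominal distribution $\PP$ and every linear classifier $h$ there are $z$ and $\theta\in\Theta_z$ with
\[
J(z,\theta,\PP)\le\Mis_{2\rho}(h,\PP)+\eps\qquad\text{and}\qquad\max_a G^a(z,\theta,\PP)\le\Unf_{2\rho}(h,\PP)+\eps.
\]
\end{definition}

If a model is conservative and $\eps$-tight, every optimal solution of~\eqref{eq:model} has worst-case unfairness at most $\eta$. Its worst-case misclassification probability is at most $\eps$ above the optimal value of the exact problem of~\cite{wnh} with radius $2\rho$ and tolerance $\eta-\eps$. A slack in the radius is customary in robust learning~\cite{dkm}.

Let $m\opt(D)$ be the smallest $m$ for which a conservative $\eps$-tight $(m,D)$-model exists. Our main result determines this number.

\begin{theorem}[Number of binary variables]\label{thm:main}
There is a universal constant $\eps_0>0$ with the following property. For every $\eps\in(0,\eps_0]$ there are $c,C>0$, depending only on $\eps$, such that the following hold for all $\rho\le c$, all $d\ge\rho^{-3}$ and all integers $k\ge C$.
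\begin{enumerate}[label=(\roman*)]
\item If $p=\infty$ and $k\le c/\rho$, then
\[
c\,\frac{\log d}{k\rho^2}\le m\opt(d^k)\le C\,\frac{\log d}{k\rho^2}.
\]
\item If $2\le p<\infty$ and $k\le c/(\rho\log d)$, then $c/(k\rho^2\log d)\le m\opt(d^k)\le C\log d/(k\rho^2)$.
\item If $k\ge C/\rho$, then $m\opt(d^k)=0$.
\item If $p=\infty$ and all $f_{z,\theta}$ must be deterministic, then for every $D\ge1$ the smallest possible $m$ lies between $c\log d/\rho^2$ and $C\log d/\rho^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The theorem combines the results of the next three sections; see Appendix~\ref{app:main}.
\end{proof}

Thus, for the $\infty$-norm, a lift of polynomial size saves only a constant fraction of the binary variables. As $k$ grows to order $1/\rho$, their number falls to order $(\log d)/\rho$. After a further constant factor in $k$, it is zero.

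\section{Limits of Convex Fairness Certificates}\label{sec:lower}

The lower bound uses only a small part of Definition~\ref{def:model}. An \emph{$(m,D)$-certificate} consists of sets $\Theta_z$ and classifiers $f_{z,\theta}$ as above, and a single function $G$ of the form~\eqref{eq:avg} such that
\begin{equation}\label{eq:valid}
G(z,\theta,\PP)\ge\EE_{\PP_{01}}[f_{z,\theta}]-\EE_{\PP_{11}}[f_{z,\theta}]\qquad\text{for all } z,\ \theta,\ \PP.
\end{equation}
There is no objective function, and $G$ does not have to be robust. The function $G^0$ of a conservative model is a certificate.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\delta\in(0,1/2)$, and set $L=\lceil150/\delta\rceil$, $\eta=L^{-3}$ and $c_0=10^{-4}L^{-5}$. Suppose that positive integers $n$, $K$ and $B$, with $n$ even and $B\ge2$, satisfy
\begin{equation}\label{eq:params}
nB\le d,\qquad K\le c_0n,\qquad \rho B^{1/p}\sqrt{nK}\le c_0,\qquad m\le\tfrac n4\log_2B,\qquad n^5D^3\le c_0B^K.
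\end{equation}
Then for every $(m,D)$-certificate there is a nominal distribution $\PP$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The pair $(A,Y)$ is uniformly distributed, and $A$ is independent of $(X,Y)$.
\item Some linear classifier $h(x)=\II(w^\top x\ge0)$ satisfies $\Unf_{2\rho}(h,\PP)\le\eta/n$ and
\[
\Mis_{2\rho}(h,\PP)\le\EE_\PP\big[(1+2\rho\|w\|_*-Yw^\top X)^+\big]\le\delta.
\]
\item Every $(z,\theta)$ with $G(z,\theta,\PP)\le\eta$ satisfies $\Mis_0(f_{z,\theta},\PP)\ge1/2-\delta$.
\end{enumerate}
\end{theorem}

By (i), every classifier is exactly fair under $\PP$. By (ii), minimizing the robust hinge loss without a fairness constraint gives a worst-case error of at most $\delta$. By (iii), adding the constraint removes every accurate classifier from the feasible set, so no choice of objective can help. The distribution has rational weights, and is therefore the empirical distribution of a sufficiently large data set. Since the dependence on $z$ is arbitrary, the theorem also covers a procedure that inspects the data and then selects one of $2^m$ convex certificates.

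\begin{corollary}[Explicit ranges]\label{cor:lower}
For every $\delta\in(0,1/2)$ there is $c_1>0$ such that~\eqref{eq:params} can be satisfied in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\log(dD)\le c_1\min\{d,1/\rho\}$ and $m\le c_1\min\{d,\,1/(\rho^2\log(dD))\}$.
\item $p=\infty$, $d\ge\rho^{-3}$, $D\le d^k$ and $m\le c_1\log d/(k\rho^2)$, for an integer $1\le k\le c_1/\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
See Appendix~\ref{app:lower}.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}. We need three lemmas. The first isolates what is special about fairness. To bound a difference of two rates, a certificate needs both a convex upper bound and a concave lower bound on each prediction, and an affine function always fits between the two.

Fix $z$ and suppress it from the notation. Take the functions $g_{ay}$ of $G$ that correspond to uniform $(A,Y)$, and put
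\[
g_-\Let g_{0,-1}+g_{1,-1},\qquad u(\theta,x)\Let g_{01}(\theta,x)+g_-(\theta,0),\qquad \ell(\theta,x)\Let-g_{11}(\theta,x).
\]
Then $u$ is convex and $\ell$ is concave in $\theta$. For a distribution with property (i), we write $\PP_+$ and $\PP_-$ for the distributions of $X$ given $Y=1$ and $Y=-1$.

\begin{lemma}[Linearization]\label{lem:lin}
Let $\Omega\subset\mc X$ be finite and let $\tau>0$. For each $V$ in a finite index set, let $\PP^V$ satisfy property (i) of Theorem~\ref{thm:lower}, with $\PP^V_+$ having support $\Omega$ and $\PP^V_-(\{0\})\ge\tau$. Let $\theta_V\in\Theta_z$ satisfy $G(\theta_V,\PP^V)\le\eta$ for some real $\eta$. Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\EE_{\PP_+^V}[u(\theta_V,X)-\ell(\theta_V,X)]\le\eta/\tau$ for every $V$.
\item For each $\theta$ in the convex hull of the $\theta_V$, there is $c_\theta\in\R$ with $\ell(\theta,\cdot)\le f_\theta+c_\theta\le u(\theta,\cdot)$ on $\Omega$.
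\item There is a subspace $\mc E\subseteq\R^\Omega$ of dimension at most $D+2$ that contains, for every $V$, a function $\tilde f_V$ with $|f_{\theta_V}-\tilde f_V|\le u(\theta_V,\cdot)-\ell(\theta_V,\cdot)$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Apply~\eqref{eq:valid} with $\PP_{01}$, $\PP_{11}$ and $\PP_{0,-1}=\PP_{1,-1}$ concentrated at $x$, $x'$ and $x''$, respectively. This gives
\begin{equation}\label{eq:three}
g_{01}(\theta,x)+g_{11}(\theta,x')+g_-(\theta,x'')\ge f_\theta(x)-f_\theta(x').
\end{equation}
For $x'=x$ the left side is nonnegative, and its mean under $\PP^V_+\otimes\PP^V_-$ is $G(\theta,\PP^V)$. Keeping only the terms with $x''=0$ proves (a).

It follows that $u(\theta_V,x)$ and $\ell(\theta_V,x)$ are finite for $x\in\Omega$. By convexity, $u(\cdot,x)$ and $\ell(\cdot,x)$ are finite on the convex hull $\mc C$ of the $\theta_V$. With $x''=0$, inequality~\eqref{eq:three} reads $u(\theta,x)-f_\theta(x)\ge\ell(\theta,x')-f_\theta(x')$. So (b) holds with $c_\theta=\min_{x\in\Omega}\{u(\theta,x)-f_\theta(x)\}$.

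For each $x\in\Omega$, the finite convex function $u(\cdot,x)$ dominates the finite concave function $\ell(\cdot,x)$ on $\mc C$. By Fenchel's duality theorem~\cite[Theorem~31.1]{rock}, some affine function $\theta\mapsto\Phi_0(x)+\sum_{j=1}^D\theta_j\Phi_j(x)$ lies between them on $\mc C$. Let $\mc E$ be spanned by $1,\Phi_0,\dots,\Phi_D$, and let $\tilde f_V=\Phi_0+\sum_j(\theta_V)_j\Phi_j-c_{\theta_V}$. Then (c) follows from (b).
\end{proof}

The second lemma gives weights that annihilate polynomials of low degree and are concentrated on two nearby points. It is a variant of the dual polynomials for symmetric functions in~\cite{bt, spalek}. The third is an elementary estimate. Both are proved in Appendix~\ref{app:lower}.

\begin{lemma}[Annihilating weights]\label{lem:weights}
Let $K\ge1$ and $L\ge2$ be integers, let $\gamma>0$, and put $\Delta=L\gamma$ and
\[
\mc S=\{\pm\gamma\}\cup\{\pm2\Delta\}\cup\{\pm\Delta,\pm3\Delta,\dots,\pm(2K-1)\Delta\}.
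\]
There is $\varphi:\mc S\to\R$ such that $\sum_{s\in\mc S}\varphi(s)Q(s)=0$ for every polynomial $Q$ of degree at most $2K$, and
\[
\varphi(\pm\gamma)=\pm1,\qquad|\varphi(i\Delta)|\le\frac{30}{Li^4}\,e^{-i^2/(4K)}\quad\text{for all integers $i$ with } i\Delta\in\mc S.
\]
\end{lemma}

\begin{lemma}[Binomial ratios]\label{lem:binom}
Let $\beta_N(s)$ be the probability that $N$ independent uniform signs sum to $s$. If $s$ and $t$ have the parity of $N$ and $|s|,|t|\le N/2$, then $\beta_N(s)/\beta_N(t)\le\exp((t^2-s^2)^+/N)$.
\end{lemma}

We can now prove the theorem. The instances hide a majority vote among blocks of features, as in Sherstov's pattern matrices~\cite{sherstov}. The binary variables may reveal part of the hidden set, and we handle this with the blockwise density argument of G\"o\"os et al.~\cite{glmwz}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.} Let $\gamma$ be the largest even integer not exceeding $\sqrt{n/K}/(16L^2)$. By~\eqref{eq:params},
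\begin{equation}\label{eq:gamma}
n\ge64L^2,\qquad\gamma\ge2,\qquad\gamma\ge\frac{\sqrt{n/K}}{32L^2}\ge4\rho nB^{1/p}.
\end{equation}
Take $\Delta$, $\mc S$ and $\varphi$ from Lemma~\ref{lem:weights}. Each $s\in\mc S$ is an even integer with $\gamma\le|s|\le2K\Delta\le n/8$.

Let $\Omega=\{-1,1\}^{[n]\times[B]}$, with uniform distribution $\nu$. Inner products and norms of functions on $\Omega$ refer to $\nu$. We regard $\Omega$ as a subset of $\mc X$ by scaling with $(nB)^{-1/p}$ and padding with zeros. For $V\in[B]^n$, let $S_V(x)=\sum_{i=1}^nx_{i,V_i}$ in the unscaled coordinates, and let $\sigma_{V,s}$ be the uniform distribution on $\{x\in\Omega:S_V(x)=s\}$. Define the probability measure
\[
\pi_V=\frac1{Z_0}\Big(\sigma_{V,\gamma}+\sigma_{V,-\gamma}+\sum_{i\in\mathbb Z:\,i\Delta\in\mc S}\frac{\sigma_{V,i\Delta}}{Li^4}\Big),
\]
whose normalizing constant satisfies $2\le Z_0\le3$. With $\tau=1/L$ and $\zeta=\eta/n$, let $\PP^V$ be the distribution that satisfies (i) and
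\[
\PP^V_+=(1-\tau-\zeta)\,\sigma_{V,\gamma}+\tau\pi_V+\zeta\nu,\qquad\PP^V_-=(1-\tau)\,\sigma_{V,-\gamma}+\tau\,\delta_{\{0\}},
\]
where $\delta_{\{0\}}$ is the point mass at the origin.

Every $\PP^V$ satisfies (ii). To see this, choose $w$ supported on the coordinates $(i,V_i)$ so that $w^\top x=2S_V(x)/\gamma$ on $\Omega$. Then $\|w\|_*=2nB^{1/p}/\gamma$, and~\eqref{eq:gamma} gives $2\rho\|w\|_*\le1$. A move of length $2\rho$ cannot change the prediction at a point with $|S_V|\ge\gamma$, so $\Unf_{2\rho}(h,\PP^V)\le\zeta$. The robust hinge loss dominates the worst-case misclassification indicator and is at most $(2-2YS_V/\gamma)^+$. This bound vanishes on the first components of $\PP^V_\pm$. Its mean is at most $7$ under $\pi_V$, because $\EE_{\pi_V}|S_V|\le\gamma(1+\sum_{i\ge1}i^{-3})\le2.5\gamma$. It is at most $2n$ on $\Omega$ and at most $2$ at the origin. The total is at most $4.5\tau+\eta\le\delta$.

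Suppose now that (iii) fails for every $V$. Then there are $(z_V,\theta_V)$ with $G(z_V,\theta_V,\PP^V)\le\eta$ whose classifiers $f_V$ satisfy $\Mis_0(f_V,\PP^V)<1/2-\delta$. We derive a contradiction.

\emph{Step 2: fixing the binary variables.} The vector $z_V$ is constant on a set $W_0\subseteq[B]^n$ of size at least $2^{-m}B^n\ge B^{3n/4}$. Choose an inclusion-maximal $I\subseteq[n]$ for which there is $v\in[B]^I$ such that
\[
W\Let\{V\in W_0:V_I=v\}\quad\text{has size at least}\quad B^{-|I|/2}|W_0|.
\]
The empty set qualifies, so $I$ exists. Since $|W|\le B^{n-|I|}$, we have $|I|\le n/2$. By maximality, any prescribed values on a set $T\subseteq[n]\setminus I$ are taken by a fraction at most $B^{-|T|/2}$ of $W$. Hence, for $V$ and $V'$ independent and uniform in $W$,
\begin{equation}\label{eq:dense}
\mathrm{Prob}(V_T=V'_T)\le B^{-|T|/2}\qquad\forall T\subseteq[n]\setminus I.
\end{equation}
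Lemma~\ref{lem:lin} gives a space $\mc E$ of dimension $D'\le3D$ and functions $\tilde f_V\in\mc E$ with $\EE_{\PP^V_+}|f_V-\tilde f_V|\le L^{-2}$ for all $V\in W$. As $\PP^V_+\ge\tau\pi_V$ and $\PP^V_+\ge\zeta\nu$, we obtain
\begin{equation}\label{eq:close}
\EE_{\pi_V}|f_V-\tilde f_V|\le1/L,\qquad\|\tilde f_V\|_{L^1}\le1+nL\le2nL.
\end{equation}

\emph{Step 3: test functions.} Let $n'=n-|I|\ge n/2$ and $r(x)=\sum_{i\in I}x_{i,v_i}$. For $V\in W$ define
\[
\psi_V(x)=\frac{\II(|r(x)|\le L\sqrt n)}{\beta_n(\gamma)}\sum_{s\in\mc S}\varphi(s)\,\lambda_s(r(x))\,\II(S_V(x)=s),\qquad\lambda_s(r)\Let\frac{\beta_{n'}(\gamma-r)}{\beta_{n'}(s-r)}.
\]
If $r$ is a value of $r(x)$ with $|r|\le L\sqrt n$ and $s\in\mc S$, then $s-r$ has the parity of $n'$ and $|s-r|\le n/4\le n'/2$. So $\lambda_s(r)$ is well defined, and Lemma~\ref{lem:binom} yields
\[
\lambda_s(r)\le\exp\big(2s^2/n+8L|s|/\sqrt n\big).
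\]
Recall that $\Delta\le\sqrt{n/K}/(16L)$. For $s=i\Delta$, the exponent is at most $i^2/(128K)+|i|/(2\sqrt K)\le i^2/(4K)+1/2$. For $s=-\gamma$, it is at most $0.51/L$. Therefore
\begin{equation}\label{eq:lambda}
\lambda_\gamma=1,\qquad\lambda_{-\gamma}\le1+1/L,\qquad|\varphi(i\Delta)|\,\lambda_{i\Delta}\le50/(Li^4).
\end{equation}
The density of $\sigma_{V,s}$ is $\II(S_V=s)/\beta_n(s)$, and $\beta_n(s)\le\beta_n(\gamma)$ on $\mc S$. Moreover, $\beta_n(\gamma)\ge e^{-\gamma^2/n}/(n+1)$ by Lemma~\ref{lem:binom}. Thus~\eqref{eq:lambda} implies
\begin{equation}\label{eq:dom}
|\psi_V|\,\nu\le150\,\pi_V\quad\text{as measures},\qquad\|\psi_V\|_{L^\infty}\le4n.
\end{equation}

Under $\sigma_{V,\gamma}$, the product of two distinct selected signs has mean $(\gamma^2-n)/(n(n-1))\le0$. Hence $\EE[r(X)^2]\le n$, and the event $|r(X)|>L\sqrt n$ has probability at most $1/L$. Together with~\eqref{eq:lambda}, the bound $\sum_{i\ne0}i^{-4}\le2.2$ and $0\le f_V\le1$, this gives
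\begin{equation}\label{eq:detect}
\langle\psi_V,f_V\rangle\ge\EE_{\sigma_{V,\gamma}}[f_V]-\EE_{\sigma_{V,-\gamma}}[f_V]-112/L.
\end{equation}

\emph{Step 4: near orthogonality.} Expand $\psi_V$ in the selected signs outside $I$:
\[
\psi_V(x)=\sum_{T\subseteq[n]\setminus I}c_T(x)\prod_{i\in T}x_{i,V_i}.
\]
The coefficients $c_T$ depend only on $(x_{i,v_i})_{i\in I}$, and they are the same for all $V\in W$. Let $Q_T(t)$ be the mean of a product of $|T|$ out of $n'$ uniform signs, given that the $n'$ signs sum to $t$. This is a normalized Krawtchouk polynomial of degree $|T|$ in $t$. By the definition of $\lambda_s$,
\[
c_T=\II(|r|\le L\sqrt n)\,\frac{\beta_{n'}(\gamma-r)}{\beta_n(\gamma)}\sum_{s\in\mc S}\varphi(s)\,Q_T(s-r),
\]
which vanishes when $|T|\le2K$. Consequently,
\[
\langle\psi_V,\psi_{V'}\rangle=\sum_{|T|>2K}\|c_T\|_{L^2}^2\,\II(V_T=V'_T)\ge0.
\]
By~\eqref{eq:dense} and~\eqref{eq:dom}, the mean of this quantity over $V,V'\in W$ is at most $16n^2B^{-K}$. For any function $e$ on $\Omega$, apply the Cauchy--Schwarz inequality to $e$ and the mean of the functions $\sign(\langle\psi_V,e\rangle)\psi_V$. This shows that
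\begin{equation}\label{eq:orth}
\frac1{|W|}\sum_{V\in W}|\langle\psi_V,e\rangle|\le4nB^{-K/2}\|e\|_{L^2}.
\end{equation}

\emph{Step 5: conclusion.} By Auerbach's lemma, $\mc E$ has a basis $e_1,\dots,e_{D'}$ with $\|e_j\|_{L^1}=1$ in which each coordinate of each $e\in\mc E$ is at most $\|e\|_{L^1}$ in absolute value. Let $\chi$ be the indicator of the set where $\sum_j|e_j|\le4nLD'$. Markov's inequality gives $\|1-\chi\|_{L^1}\le1/(4nL)$, and we also have $\|\chi e_j\|_{L^2}^2\le4nLD'$. By~\eqref{eq:close}, \eqref{eq:orth} and~\eqref{eq:params},
\[
\frac1{|W|}\sum_{V\in W}|\langle\psi_V,\chi\tilde f_V\rangle|\le2nL\cdot D'\cdot4nB^{-K/2}\sqrt{4nLD'}=16\sqrt{n^5L^3(D')^3B^{-K}}\le\frac1L.
\]
Choose $V\in W$ with $|\langle\psi_V,\chi\tilde f_V\rangle|\le1/L$. Then~\eqref{eq:close} and~\eqref{eq:dom} give
\[
\langle\psi_V,f_V\rangle\le\langle\psi_V,\chi\tilde f_V\rangle+\langle|\psi_V|,|f_V-\tilde f_V|\rangle+\langle|\psi_V|,1-\chi\rangle\le152/L.
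\]
By~\eqref{eq:detect}, we have $\EE_{\sigma_{V,\gamma}}[f_V]-\EE_{\sigma_{V,-\gamma}}[f_V]\le264/L$. Therefore
\[
\Mis_0(f_V,\PP^V)=\frac12\Big(1-\EE_{\PP^V_+}[f_V]+\EE_{\PP^V_-}[f_V]\Big)\ge\frac12-\frac{132}L-\frac{2\tau+\zeta}2\ge\frac12-\delta.
\]
This contradicts the choice of $f_V$.
\end{proof}

\section{Polynomial Distributionally Robust Fairness-aware Classifier}\label{sec:upper}

We now construct a model of matching size. Following Lemma~\ref{lem:lin}, we make the score of the classifier linear in $\theta$. The continuous variables describe a polynomial that approximates a linear classifier near its hyperplane. The binary variables identify the samples far from the hyperplane, where the polynomial may be large and a trivial bound is used instead.

Fix $\eps\in(0,1)$ and an odd integer $\kappa\ge64/\eps$. Put $\Lambda=\kappa\eps\rho/8$, so that $\rho\le\Lambda/8$. With $T_\kappa$ the Chebyshev polynomial of degree $\kappa$, define
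\[
R(t)\Let\frac{T_\kappa(t/\Lambda)}t,\qquad Z\Let\int_{-\rho}^\rho R(s)^2\,\mathrm ds,\qquad q(t)\Let\frac1Z\int_{-\rho}^tR(s)^2\,\mathrm ds.
\]
Here $R$ is an even polynomial of degree $\kappa-1$, and $R^2$ is a version of the Fej\'er kernel. The polynomial $q$ has degree $2\kappa-1$, is nondecreasing on $\R$, and satisfies $q(-\rho)=0$ and $q(-t)=1-q(t)$.

As in moment relaxations~\cite{lasserre}, the continuous variable $\theta$ is a linear functional on the polynomials of degree at most $2\kappa-1$ in $(w,b)\in\R^{d+1}$. It has $D=\binom{d+2\kappa}{2\kappa-1}\le d^{4\kappa}$ coordinates. Let $\Theta$ be any bounded convex set of such functionals with the following two properties.
\begin{enumerate}[label=(P\arabic*)]
\item The set $\Theta$ contains the evaluation at every point $(w,b)$ with $\|w\|_*=1$ and $|b|\le2$.
\item Every $\theta\in\Theta$ satisfies $\|(\theta(s^2w_i))_{i\in[d]}\|_*\le\theta(s^2)$ for all polynomials $s$ of degree at most $\kappa-1$.
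\end{enumerate}
The convex hull of the evaluations is one such set, and Remark~\ref{rem:conic} gives tractable ones. The classifier is
\[
f_\theta(x)\Let[F_\theta(x,0)]_0^1,\qquad\text{where}\qquad F_\theta(x,t)\Let\theta\big(q(w^\top x+b+t)\big).
\]

To define the binary part, let $r_j=2^j\Lambda/16$ and $\mc J=\{j\ge0:r_j<3/2\}$. Set $M=\lceil150\kappa/r_0^2\rceil$ if $\mc J$ is nonempty, and $M=0$ otherwise. The vector $z$ encodes $M$ triples
\[
(i_l,c_l,b_l)\in[d]\times\{-2d,\dots,2d\}\times\{-2,2\},\qquad l\in[M],
\]
using $m=M\lceil\log_2(10d^2)\rceil$ bits. Unused codes stand for a fixed triple. For $j\in\mc J$, put
\[
\hat\mu_j(z,x)\Let\frac1M\sum_{l=1}^M[c_lx_{i_l}+b_l]_{-8/r_j}^{8/r_j},\qquad\text{and let}\qquad\lambda^\pm(z,x)\Let\II\big(\pm\hat\mu_j(z,x)>r_j\text{ for some }j\in\mc J\big).
\]
Finally, define
\[
u(z,\theta,x)\Let\begin{cases}1&\text{if }\lambda^+(z,x)=1,\\ \max\{0,F_\theta(x,\rho)\}&\text{otherwise,}\end{cases}\qquad
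\ell(z,\theta,x)\Let\begin{cases}0&\text{if }\lambda^-(z,x)=1,\\ \min\{1,F_\theta(x,-\rho)\}&\text{otherwise.}\end{cases}
\]
The \emph{polynomial distributionally robust fairness-aware classification} (PDRFC) model is problem~\eqref{eq:model} with $\Theta_z=\Theta$, $f_{z,\theta}=f_\theta$ and
\[
J=\EE_\PP\big[(1-\ell)\,\II(Y=1)+u\,\II(Y=-1)\big],\qquad G^a=\EE_{\PP_{a1}}[u]-\EE_{\PP_{a'1}}[\ell].
\]

\begin{theorem}[PDRFC guarantee]\label{thm:upper}
For every $p\in[2,\infty]$, PDRFC is a conservative $\eps$-tight $(m,D)$-model with
\[
D\le d^{4\kappa}\qquad\text{and}\qquad m=O\Big(\frac{\log d}{\kappa\,\eps^2\rho^2}\Big),
\]
where the implied constant is universal. If $\kappa\ge192/(\eps\rho)$, then $m=0$.
\end{theorem}

\begin{remark}[Conic reformulation]\label{rem:conic}
Let $\Gamma_0=(\theta(ss'))$ and $\Gamma_i=(\theta(ss'w_i))$, where $s$ and $s'$ range over the monomials of degree at most $\kappa-1$. Bound each coordinate of $\theta$ in the monomial basis by $4^\kappa$ in absolute value. For $p=\infty$, require matrices $\Xi_i$ with $-\Xi_i\preceq\Gamma_i\preceq\Xi_i$ and $\sum_i\Xi_i\preceq\Gamma_0$. For $p=2$, require that the block arrow matrix with diagonal blocks $\Gamma_0$ and first block row $(\Gamma_0,\Gamma_1,\dots,\Gamma_d)$ be positive semidefinite. Testing with the coefficient vector of $s$ gives (P2). Property (P1) holds because an evaluation has $\Gamma_0\succeq0$ and $\Gamma_i=w_i\Gamma_0$.

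For rational data and parameters, $\lambda^\pm(z,x)$ is computed from $z$ by a Boolean circuit of polynomial size. The usual linear inequalities for its gates force continuous variables to take the correct values whenever $z$ is binary. Big-M constraints then describe $u$ and $\ell$. Thus, for $p\in\{2,\infty\}$, PDRFC is a mixed binary semidefinite program with $m$ binary variables, of size polynomial in $m$, $D$ and the input length.
\end{remark}

The proof of Theorem~\ref{thm:upper} uses two lemmas. The second combines Maurey's sampling method, as used for margin bounds in~\cite{sfbl}, with truncated mean estimation in the spirit of~\cite{catoni}.

\begin{lemma}[Polynomial bounds]\label{lem:poly}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $\theta\in\Theta$, $x\in\R^d$ and $\|v\|\le\rho$, we have $F_\theta(x,-\rho)\le F_\theta(x+v,0)\le F_\theta(x,\rho)$.
\item For all $t\in\R$, we have $q(t)\le1+(\eps/6)\max\{1,2t/\Lambda\}^{2\kappa}$.
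\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
For $t\in[0,1]$, let $s_t=R(w^\top(x+tv)+b+(1-t)\rho)$, a polynomial of degree $\kappa-1$ in $(w,b)$. By (P2),
\[
\frac{\mathrm d}{\mathrm dt}F_\theta\big(x+tv,(1-t)\rho\big)=\frac1Z\Big(\sum_{i}v_i\,\theta(s_t^2w_i)-\rho\,\theta(s_t^2)\Big)\le0.
\]
This proves the upper bound in (a). With $-\rho$ in place of $\rho$, the derivative is nonnegative, which proves the lower bound.

Since $\kappa$ is odd, $|T_\kappa(y)|=|\sin(\kappa\arcsin y)|\ge2\kappa|y|/\pi$ for $|y|\le1/\kappa$. Integrating over $|s|\le\Lambda/\kappa\le\rho$ gives $Z\ge8\kappa/(\pi^2\Lambda)\ge6/(\eps\rho)$. We also have $|T_\kappa(y)|\le\max\{1,2|y|\}^\kappa$ for all $y$. For $t\ge\rho$, it follows that
\[
q(t)-1\le Z^{-1}\max\{1,2t/\Lambda\}^{2\kappa}\int_\rho^\infty s^{-2}\,\mathrm ds\le(\eps/6)\max\{1,2t/\Lambda\}^{2\kappa}.
\]
For $t\le\rho$, we have $q(t)\le1$.
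\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\|w\|_*=1$ and $|b|\le2$. There is a distribution of $z$ such that, for every $x\in\mc X$, every $j\in\mc J$ and either choice of sign,
\[
\mathrm{Prob}\big(\pm(\hat\mu_j(z,x)-w^\top x-b)\ge r_j\big)\le\exp(-\kappa4^j).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For $w_i\ne0$, let $c(i)=\sign(w_i)\lceil2\min\{|w_i|^{1-p^*},d\}\rceil$. Then
\[
\sum_{i:w_i\ne0}\frac{w_i}{c(i)}\le\frac12\sum_i\big(|w_i|^{p^*}+|w_i|/d\big)\le1.
\]
Draw the triples independently as follows. Let $(i_l,c_l)=(i,c(i))$ with probability $w_i/c(i)$, and $(i_l,c_l)=(1,0)$ with the remaining probability. Let $b_l\in\{-2,2\}$ have mean $b$.

The variable $\xi=c_lx_{i_l}+b_l$ has mean $w^\top x+b$. By H\"older's inequality,
\[
\EE[(c_lx_{i_l})^2]\le3\sum_{i:w_i\neq0}|w_i|^{2-p^*}x_i^2\le3,
\]
so $\EE[\xi^2]\le16$. Truncation at $\pm8/r_j$ changes the mean by at most $\EE[(|\xi|-8/r_j)^+]\le r_j\EE[\xi^2]/32\le r_j/2$. The truncated variable has variance at most $16$ and lies within $16/r_j$ of its mean. By Bernstein's inequality, $\hat\mu_j$ deviates from its mean by $r_j/2$ in a given direction with probability at most
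\[
\exp\Big(-\frac{Mr_j^2/4}{32+16/3}\Big)\le\exp(-Mr_j^2/150)\le\exp(-\kappa4^j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $F_\theta$ is linear in $\theta$, the function $u$ is convex and $\ell$ is concave in $\theta$. Lemma~\ref{lem:poly}(a) gives, for every $z$,
\begin{equation}\label{eq:chain}
\ell\le[F_\theta(\cdot,-\rho)]_0^1\le(f_\theta)_\rho\le(f_\theta)^\rho\le[F_\theta(\cdot,\rho)]_0^1\le u.
\end{equation}
By~\eqref{eq:wc}, the model is conservative. The bounds on $m$ follow from $r_0=\kappa\eps\rho/128$.

For tightness, fix $\PP$ and a linear classifier $h$. Only the values of $h$ on the ball of radius $3/2$ matter, so we may assume that $\|w\|_*=1$ and $|b|\le2$. Let $\theta$ be the evaluation at $(w,b)$, and draw $z$ as in Lemma~\ref{lem:sample}. Fix $x\in\mc X$ and put $\mu=w^\top x+b\in[-3,3]$, so that $F_\theta(x,\rho)=q(\mu+\rho)$. We claim that
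\begin{equation}\label{eq:excess}
\EE_z\big[\big(u(z,\theta,x)-\II(\mu>-2\rho)\big)^+\big]\le\eps/6.
\end{equation}
There are three cases.
\begin{enumerate}
\item Case 1: $\mu\le-2\rho$. Then $q(\mu+\rho)\le0$, so $u=\lambda^+$. Its mean is at most $\sum_{j\ge0}e^{-\kappa4^j}\le2e^{-\kappa}\le\eps/6$.
\item Case 2: $-2\rho<\mu\le2r_0$. Then $\mu+\rho\le\Lambda/4$, and Lemma~\ref{lem:poly}(b) gives $u\le1+\eps/6$.
\item Case 3: $2r_j<\mu\le4r_j$ for some $j\ge0$. Then $j\in\mc J$ and $2(\mu+\rho)/\Lambda\le2^j$, so $u\le1+(\eps/6)4^{j\kappa}$. Moreover, $u>1$ requires $\hat\mu_j\le r_j$, which has probability at most $e^{-\kappa4^j}\le4^{-j\kappa}$.
\end{enumerate}
This proves~\eqref{eq:excess}. Because $1-q(\mu-\rho)=q(-\mu+\rho)$, the same argument applied to $-\mu$ and $\lambda^-$ gives $\EE_z[(\II(\mu\ge2\rho)-\ell)^+]\le\eps/6$.

Now $h^{2\rho}(x)=\II(\mu\ge-2\rho)$ and $h_{2\rho}(x)=\II(\mu\ge2\rho)$. Hence the nonnegative function $e=(u-h^{2\rho})^++(h_{2\rho}-\ell)^+$ satisfies $\EE_z[e]\le\eps/3$ at every $x\in\mc X$. Some $z$ therefore has $\EE_\PP[e]+\EE_{\PP_{01}}[e]+\EE_{\PP_{11}}[e]\le\eps$. By~\eqref{eq:wc}, this pair $(z,\theta)$ satisfies Definition~\ref{def:tight}.
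\end{proof}

\section{Training Deterministic Classifiers}\label{sec:det}

PDRFC returns a randomized classifier, whereas the models of~\cite{wnh} return deterministic ones. We show that its savings in binary variables require randomization. Call a model \emph{deterministic} if all its classifiers $f_{z,\theta}$ are deterministic.

\begin{theorem}[Deterministic models]\label{thm:det}
Let $p=\infty$ and $0<\eps\le10^{-4}$. There are $c,C>0$, depending only on $\eps$, such that the following hold for $\rho\le c$ and $d\ge\rho^{-3}$. Every deterministic conservative $\eps$-tight $(m,D)$-model has $m\ge c\log d/\rho^2$, regardless of $D$. Conversely, there is such a model with $m\le C\log d/\rho^2$ that uses no continuous variables.
\end{theorem}

The lower bound rests on a midpoint argument, in the spirit of~\cite{lvz}.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $n$ be the largest odd integer not exceeding $\eps^2/(64\rho^2)$, and let $B=\lfloor d/n\rfloor$. For small $c$, we have $n\ge16/\eps^2$ and $B\ge d^{1/4}>16$. For the lower bound, it suffices to rule out $m\le\frac n4\log_2B$.

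Define $\Omega$, $\nu$ and $S_V$ as in Section~\ref{sec:lower}, and let $h_V=\II(S_V\ge0)$ and $\tau=1/20$. Let $\PP^V$ satisfy property (i) of Theorem~\ref{thm:lower}, with
\[
\PP^V_+=(1-\tau)\,\nu(\cdot\,|\,S_V>0)+\tau\,\nu(\cdot\,|\,S_V<0),\qquad\PP^V_-=(1-\tau)\,\nu(\cdot\,|\,S_V<0)+\tau\,\delta_{\{0\}}.
\]
We have $\nu(|S_V|\le2\rho n)\le(2\rho n+1)/\sqrt n\le\eps/2$. Hence $\Unf_{2\rho}(h_V,\PP^V)\le\eps$ and $\Mis_{2\rho}(h_V,\PP^V)\le\tau+\eps$. The model therefore has a point $(z_V,\theta_V)$ with $G^0\le2\eps$ whose classifier $f_V$ satisfies
\[
(1-\tau)\,\nu(f_V\ne h_V)\le\Mis_0(f_V,\PP^V)\le\tau+2\eps.
\]
In particular, $\nu(f_V\ne h_V)\le1/16$.

If $m\le\frac n4\log_2B$, then at least $B^{3n/4}$ indices share the same $z_V$. At most $2^nB^{n/2}<B^{3n/4}$ indices agree with a given one in more than $n/2$ coordinates. So there are $V$ and $V'$ with $z_V=z_{V'}$ that agree in at most $n/2$ coordinates.

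The correlation of $\sign S_V$ and $\sign S_{V'}$ is the Fourier weight of the majority function on the subsets of these common coordinates. It lies in $[0,1/2]$, because majority is symmetric and has mean zero. Thus $\nu(h_V\ne h_{V'})\in[1/4,1/2]$, and
\[
\alpha\Let\nu(f_V\ne f_{V'})\in[1/8,5/8].
\]

Apply Lemma~\ref{lem:lin} to $G^0$ and the points $\theta_V$ and $\theta_{V'}$. Let $\bar u$ and $\bar\ell$ be the averages of the functions $u$ and $\ell$ of that lemma over the two points. Since $\PP^V_+$ and $\PP^{V'}_+$ dominate $2\tau\nu$, part (a) gives $\EE_\nu[\bar u-\bar\ell]\le\eps/\tau^2=400\eps$. Let $\bar f$ be the classifier at $(\theta_V+\theta_{V'})/2$. By part (b) and convexity, both $\bar f$ and $(f_V+f_{V'})/2$ lie between $\bar\ell$ and $\bar u$ after adding suitable constants. Hence, for some $t\in\R$,
\[
\EE_\nu\big|\bar f-(f_V+f_{V'})/2-t\big|\le400\eps<1/16.
\]
But $\bar f-(f_V+f_{V'})/2$ lies in $\mathbb Z$ with probability $1-\alpha$ and in $\mathbb Z+1/2$ with probability $\alpha$. The left side is therefore at least $\min\{\alpha,1-\alpha\}/2\ge1/16$, a contradiction.

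For the converse, we use the standard sparsification of~\cite{sfbl}. Let $z$ encode $M=\lceil18\rho^{-2}\log(6/\eps)\rceil$ functions of the form $\pm x_i\pm2$, and let $f_z$ be the linear classifier defined by their average. Take $J$ and $G^a$ to be the exact values~\eqref{eq:wc} for $f_z$. This model is conservative.

Given $h$ with $\|w\|_1=1$ and $|b|\le2$, draw the $M$ functions independently with mean $w^\top x+b$. Their average has a slope of $1$-norm at most one. By Hoeffding's inequality, at each $x\in\mc X$ it differs from $w^\top x+b$ by less than $\rho$, except with probability $\eps/3$. Outside this event, $h_{2\rho}(x)\le(f_z)_\rho(x)$ and $(f_z)^\rho(x)\le h^{2\rho}(x)$. Averaging over $\PP$, $\PP_{01}$ and $\PP_{11}$, as in the proof of Theorem~\ref{thm:upper}, shows that the model is $\eps$-tight.
\end{proof}

\section{Concluding remarks}

The weakness of the hinge bound in~\cite{wnh} is shared by all convex sample-average certificates of moderate dimension. The cause is the two-sided nature of a fairness constraint, which forces the accepted classifiers to lie near a linear space. Binary variables and lifting can both overcome this, and Theorem~\ref{thm:main} gives the rate at which one replaces the other. The lower bound also applies to equalized odds, since that criterion contains the EO constraint.

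The lower bounds concern formulations of the form~\eqref{eq:avg}, and they are not running time bounds for arbitrary algorithms. They do not cover constraints that are valid only for the data at hand, such as the refined constraints of~\cite{wu}, or methods that rebuild their surrogate without any limit on its description length. We have not optimized the constants, and we make no claim about the practical speed of PDRFC. For the Euclidean metric, a factor $\log^2d$ between the two bounds remains open.

\appendix

\section{Auxiliary Results and Proofs}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\omega(t)=\prod_{s\in\mc S}(t-s)$ and $\varphi(s)=\omega'(\gamma)/\omega'(s)$. The sum $\sum_sQ(s)/\omega'(s)$ is a divided difference on $2K+4$ nodes, so it vanishes when $Q$ has degree at most $2K$. Since $\omega$ is even, $\varphi(\pm\gamma)=\pm1$ and $|\varphi|$ is even. It thus suffices to treat $i>0$. Write $\Pi=((2K-1)!!)^2$. Then
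\[
|\omega'(\gamma)|=2\gamma(4\Delta^2-\gamma^2)\prod_{l=1}^K\big((2l-1)^2\Delta^2-\gamma^2\big)\le8\gamma\Delta^{2K+2}\,\Pi.
\]
For $i=2$, we have $\prod_{l=1}^K|(2l-1)^2-4|=\Pi\,(2K+1)/(2K-1)\ge\Pi$. Hence $|\omega'(2\Delta)|\ge12\Delta^{2K+3}\Pi$ and $|\varphi(2\Delta)|\le2/(3L)$, which implies the claimed bound.

For $i=2j-1$ with $j\in[K]$, we use $i^2\Delta^2-\gamma^2\ge3i^2\Delta^2/4$ and $|i^2-4|\ge i^2/2$ to get
\[
|\omega'(i\Delta)|\ge\tfrac38\,i^4\Delta^4\,(2\Delta)^{2K-1}(K-j)!\,(K+j-1)!.
\]
Therefore
\[
|\varphi(i\Delta)|\le\frac{64}{3Li^4}\cdot\frac{\Pi}{2^{2K-1}K!\,(K-1)!}\cdot\prod_{l=1}^{j-1}\frac{K-l}{K+l}.
\]
The middle factor equals $\frac12\prod_{l=2}^K\big(1+\frac1{4l(l-1)}\big)\le e^{1/4}/2$. The last factor is at most $e^{-j(j-1)/K}\le e^{1/4}e^{-i^2/(4K)}$. The claim follows because $32e^{1/2}/3<30$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binom}]
The function $\beta_N$ is even and decreases in $|s|$ over the integers with the parity of $N$. So we may assume $0\le s<t$. For $0\le j\le N/2$ of that parity,
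\[
\frac{\beta_N(j)}{\beta_N(j+2)}=1+\frac{2j+2}{N-j}\le\exp\Big(\frac{(j+2)^2-j^2}N\Big).
\]
Multiplying over $j=s,s+2,\dots,t-2$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
In case (a), take $B=2$ and $K=\lceil\log_2(d^5D^3/c_0)\rceil$, which is at most a constant multiple of $\log(dD)$. Let $n$ be the largest even integer not exceeding $n_1=\min\{d/2,\,c_0^2/(4\rho^2K)\}$. The first, third and fifth conditions of~\eqref{eq:params} hold by construction. For small $c_1$, the assumptions give $n_1\ge2K/c_0$ and $m\le n_1/8$. As $n\ge n_1/2$, the other two conditions follow.

In case (b), take $K=32k$. Let $n$ be the largest even integer not exceeding $n_1=c_0^2/(\rho^2K)$, and let $B=\lfloor d/n\rfloor$. For small $c_1$, we have $n_1\ge2K/c_0$, so $n\ge n_1/2\ge K/c_0$. This gives the first three conditions. Since $\rho\le c_1$, the dimension $d$ is large, and $n\le\rho^{-2}\le d^{2/3}$ implies $B\ge d^{1/4}\ge2$. Hence $n^5D^3/c_0\le d^{3k+5}\le d^{8k}\le B^K$. Finally, for small $c_1$,
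\[
\frac n4\log_2B\ge\frac{c_0^2\log_2d}{1024\,k\rho^2}\ge m.\qedhere
\]
\end{proof}

\subsection{Proof for Section~\ref{sec:models}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/8$ in Theorem~\ref{thm:lower}, and set $\eps_0=\eta/2$. Suppose that a conservative $\eps$-tight $(m,D)$-model exists and that~\eqref{eq:params} can be satisfied. Let $\PP$ and $h$ be given by Theorem~\ref{thm:lower} for the certificate $G^0$. By tightness and property (ii), there is $(z,\theta)$ with
\[
G^0(z,\theta,\PP)\le\eta/n+\eps\le\eta\qquad\text{and}\qquad\Mis_0(f_{z,\theta},\PP)\le J(z,\theta,\PP)\le\delta+\eps<1/2-\delta.
\]
This contradicts property (iii). The lower bounds in parts (i) and (ii) of Theorem~\ref{thm:main} now follow from cases (b) and (a) of Corollary~\ref{cor:lower}, respectively.

For the upper bounds and part (iii), apply Theorem~\ref{thm:upper} with $\kappa$ the largest odd integer not exceeding $k/4$. For large $C$, we have $\kappa\ge k/8\ge64/\eps$, and $k\ge C/\rho$ implies $\kappa\ge192/(\eps\rho)$. Part (iv) is Theorem~\ref{thm:det}, which applies because $\eps_0\le10^{-4}$.
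\end{proof}

\section{Finite-sample Guarantees}

The bounds computed by PDRFC carry over to the data-generating distribution. Let $\hat\PP$ be the empirical distribution of independent samples from an arbitrary distribution $\PP\opt$ on $\mc X\times\{0,1\}\times\{-1,1\}$. We condition on the observed values of $(A,Y)$ and assume that all four occur. Let $N_+$ be the number of positively labeled samples in the group that has fewer of them. We evaluate~\eqref{eq:wc} at $\PP\opt$ only for continuous or linear classifiers, for which the integrands are measurable.

\begin{proposition}[Finite-sample guarantee]\label{prop:oos}
Let $\alpha\in(0,1/2)$ and $\eps_N=C\sqrt{(D+\log(1/\alpha))/N_+}$, where $C$ is a sufficiently large universal constant. Let $h$ be a linear classifier with $\Unf_{2\rho}(h,\PP\opt)\le\eta$. With probability at least $1-\alpha$, PDRFC at $\hat\PP$ with tolerance $\eta+\eps+\eps_N$ is feasible, and each of its optimal solutions satisfies
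\[
\Unf_\rho(f_\theta,\PP\opt)\le\eta+\eps+2\eps_N,\qquad\Mis_\rho(f_\theta,\PP\opt)\le\Mis_{2\rho}(h,\PP\opt)+\eps+2\eps_N.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:oos}]
Consider the three families of functions
\[
x\mapsto F_\theta(x,\rho),\qquad x\mapsto F_\theta(x,-\rho),\qquad(x,y)\mapsto(1-F_\theta(x,-\rho))\,\II(y=1)+F_\theta(x,\rho)\,\II(y=-1).
\]
Each lies in a vector space of dimension at most $D+1$. Their projections onto $[0,1]$ therefore have pseudo-dimension at most $D+1$~\cite[Chapter~11]{ab}. For such a class, the means over $N$ independent samples are uniformly within $O(\sqrt{(D+\log(1/\alpha))/N})$ of their expectations with probability $1-\alpha$~\cite{lls}.

Apply this to the whole sample and to the positively labeled samples of each group. By~\eqref{eq:chain}, with probability at least $1-\alpha/2$, all $(z,\theta)$ satisfy
\[
\Mis_\rho(f_\theta,\PP\opt)\le J(z,\theta,\hat\PP)+\eps_N,\qquad\Unf^a_\rho(f_\theta,\PP\opt)\le G^a(z,\theta,\hat\PP)+\eps_N.
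\]
By Hoeffding's inequality, with probability at least $1-\alpha/2$, the values $\Mis_{2\rho}(h,\hat\PP)$ and $\Unf_{2\rho}(h,\hat\PP)$ exceed their counterparts under $\PP\opt$ by at most $\eps_N$. Theorem~\ref{thm:upper} then provides a feasible point with objective value at most $\Mis_{2\rho}(h,\PP\opt)+\eps+\eps_N$, and the claim follows.
\end{proof}

\end{document}
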